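# Worst-Case Growth of Randomized Complete Pivoting with Delayed Sketch Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian elimination with randomized complete pivoting (GERCP), due to Melgaard and Gu, selects pivot columns by their norms in a single Gaussian sketch with $r$ rows. They stated a quasi-polynomial growth bound when the sketch is updated after every pivot, and asked for guarantees when it is updated only after every $p>1$ pivots. We show that simply delaying the update causes stretched exponential growth, already for $p=2$. For large $n$, $2\le p\le n/4$ and $3\le r\le n/\ln^2 n$, we construct an invertible $n\times n$ matrix, independent of the sketch, whose growth factor in exact arithmetic is at least $\exp\big(c(p+\sqrt{n/(r+\ln n)})\big)$ with high probability. An upper bound valid for every invertible matrix matches this exponent up to logarithmic factors. With high probability, the growth drops to $\exp(O(p\ln^2 n))$ if each block uses a new sketch, or if $r\ge p$ and each block is selected by pivoted QR on the reused sketch.

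## 1. Background and Motivation

The backward error in solving a linear system
$$\mathbf A\mathbf x=\mathbf b,\qquad \mathbf A\in\mathbb R^{n\times n},$$
by Gaussian elimination is governed by the growth factor $\rho$. Partial pivoting is cheap but allows $\rho=2^{n-1}$. Complete and rook pivoting guarantee $\rho\le n^{O(\ln n)}$ [2, 8, 17], and Shah and Urschel [14] recently proved that their worst-case growth is indeed quasi-polynomial. Both can require on the order of $n^3$ comparisons.

Melgaard and Gu [13] proposed GERCP to obtain such a guarantee at nearly the cost of partial pivoting. The method draws one Gaussian matrix $\Omega\in\mathbb R^{r\times n}$ and maintains the sketch $\Omega S$ of the current Schur complement $S$. It selects the column whose sketch is longest and applies partial pivoting to it. Their main theorem states that $r=O(\ln n)$ suffices for growth $n^{O(\ln n)}$ with high probability.

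They also define the *pivot-block size* $p$, the number of pivots taken between two updates of the sketch. Their theorem and their blocked implementation both have $p=1$. Larger blocks would make better use of matrix multiplication, and guarantees for $p>1$ are the first open direction that they list. Later algorithms do select whole blocks from a reused sketch [1, 5]. The LU algorithm of Anderson and Gu [1] leaves the selection rule free, and obtains its low-rank guarantees from additional swaps. The analysis of Divan and Gilles [4] avoids reuse by giving each step independent rows of the sketch. We know of no earlier analysis of worst-case growth for a reused sketch with $p>1$.

In this paper, we determine what happens when the update in GERCP is delayed and nothing else is changed. For $2\le p\le n/4$ and $3\le r\le n/\ln^2n$, in exact arithmetic, the growth on a worst-case input satisfies, with high probability,
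$$c\Big(p+\sqrt{\frac{n}{r+\ln n}}\Big)\ \le\ \ln\rho\ \le\ C\Big(p\ln p\,\ln^2n+\sqrt{\frac{n\ln n}{r}}\Big).\tag{1.1}$$
Thus, with $r$ of order $\ln n$, skipping every second update permits growth $\exp(n^{1/2-o(1)})$. We also show that the square root term disappears if the sketch is redrawn for each block, or if blocks are selected by pivoted QR.

Hardt and Woodruff [10] showed that an adversary who sees the answers to its queries can defeat a linear sketch. Here the input is fixed before $\Omega$ is drawn, so the elimination itself must carry out the attack. Programming a computation into pivot choices goes back to Vavasis [16]. Our matrix makes the pivots run a sign iteration of the kind analyzed by Jeong, Needell and Rebrova [12]. The iteration finds vectors very close to the kernel of $\Omega$, and these hide a growing column.

A heuristic count explains the exponent. To reach size $e^G$, a column must be hidden at about $G/p$ updates, each time to accuracy $e^{-G}$ in $r$ coordinates. This takes about $rG^2/p$ bits of information on $\Omega$. Each of the $n/p$ blocks supplies about one useful bit, which gives $G\approx\sqrt{n/r}$.

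Section 2 fixes notation and collects standard tools. Section 3 states the algorithm and proves the main results. Two technical lemmas are proved in the appendix.

## 2. The Setup and Background

All arithmetic is exact. Throughout, $2\le p\le n$, $1\le r\le n$, and $n$ exceeds an absolute constant. The letters $c,C$ denote positive absolute constants.

### 2.1. Notation

We use Matlab notation for submatrices, and write $\|B\|_{\max}$ for the largest modulus of an entry of $B$. Rows and columns keep their original positions. A *pivot* on entry $i$ of a column $v$ applies the linear map
$$x\mapsto x-(x_i/v_i)\,v\tag{2.1}$$
to every column of the working matrix. This map sends $v$ to zero, fixes every $x$ with $x_i=0$, and is unchanged if $v$ is rescaled. We always use partial pivoting, so $|v_i|=\|v\|_\infty$. The *growth factor* $\rho$ is the largest modulus of an entry of any working matrix, divided by $\|\mathbf A\|_{\max}$. The column growth factor of [13] differs from it by a factor of at most $\sqrt n$.

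The pivots form $T=\lceil n/p\rceil$ blocks of $p$ pivots, the last possibly shorter. Block $t$ has an ordered list $P_t$ of columns and a list $R_t$ of rows. The working matrix at its start is $S_t$, so $S_1=\mathbf A$ and $S_{T+1}=0$. Ties are broken by smallest index. Hence, for a given invertible $\mathbf A$, the *column order* $(P_1,\dots,P_T)$ determines the whole elimination.

Let $L_t$ contain the pivot columns of block $t$, each divided by its pivot, and let $U_t$ contain the pivot rows, all taken at the time of use. Then $S_t-S_{t+1}=L_tU_t$. With $P_{T+1}=\emptyset$, define
$$D_t=\|S_t(R_t,:)\|_{\max},\qquad \kappa_t=\|U_t(:,P_t\cup P_{t+1})\|_{\max}.$$
In particular, $\kappa_t$ is at least the modulus of the first pivot of block $t$.

### 2.2. Useful Preliminary Tools

#### 2.2.1. Tools from Matrix Analysis

The matrix $\hat L_t=L_t(R_t,:)$ is unit lower triangular with entries of modulus at most $1$. Row $i$ of its inverse therefore has $\ell_1$ norm at most $2^{i-1}$. Since $S_t(R_t,:)=\hat L_tU_t$, we get the following.

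**Lemma 2.1 (One block).** *During block $t$, every entry of the working matrix stays within $(2^p-1)D_t$ of its value in $S_t$. The matrix $V_t=L_t\hat L_t^{-1}$ satisfies $\|V_t\|_{\max}\le2^p$ and $S_t(:,P_t)=V_t\,S_t(R_t,P_t)$.*

**Lemma 2.2 (Pivoted QR [9, 11]).** *Let $\Psi$ have $n$ columns and rank at least $p$. Let $P$ list the columns chosen by $p$ steps of QR with column pivoting. Write $\Psi=\Psi(:,P)W+Z$ with $\Psi(:,P)^TZ=0$, and put $\Gamma=2^pn$. Then*
$$\|W\|_2\le\Gamma,\qquad \|Z\|_2\le\Gamma\,\sigma_p(\Psi(:,P)),\qquad \|Z\|_2\le\Gamma\,\sigma_{p+1}(\Psi).$$

These follow from three standard facts about the factorization, with triangular factor $R$. First, $\|W\|_{\max}\le2^{p-1}$. Second, the first $k$ chosen columns have least singular value at least $2^{1-k}|R_{kk}|$. Third, $Z$ is zero or has columns of norm at most $|R_{p+1,p+1}|\le|R_{pp}|$.

#### 2.2.2. Tools from Probability Theory

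A standard Gaussian vector $g\in\mathbb R^r$ satisfies, for $\bar r\ge r$ and $\theta>0$,
$$\mathbb P\big(\|g\|_2>4\sqrt{\bar r}\big)\le e^{-4\bar r},\qquad \mathbb P\big(\|g\|_2\le\theta\sqrt r\big)\le(\theta\sqrt e)^r.\tag{2.2}$$

**Theorem 2.3 (Brudnyi–Ganzburg [3]).** *If $f$ is a real polynomial of degree at most $k$ on $\mathbb R^d$, and $E\subset[0,1]^d$ has measure $|E|>0$, then*
$$\sup_{[0,1]^d}|f|\le(4d/|E|)^k\sup_E|f|.$$

## 3. Algorithm GERCP($p$) and Main Results

No selection rule for $p>1$ is spelled out in [13]. We keep the rule given there for $p=1$ and postpone only the update. Remark 3.3 and Section 3.4 treat two other choices.

> **Algorithm 3.1. GERCP($p$)**
>
> **Input:** invertible $\mathbf A$, sampling dimension $r$, pivot-block size $p$.
> **Output:** the factors $L_t,U_t$ and the lists $P_t,R_t$.
>
> **sample** $\Omega\in\mathbb R^{r\times n}$ with independent $\mathcal N(0,1)$ entries, and set $\Psi_1=\Omega\mathbf A$.
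> **for** $t=1,\dots,T$ **do**
> 1. **select** as $P_t$ the $p$ unused columns with largest $\|\Psi_t(:,j)\|_2$ (all of them, if fewer remain), in decreasing order of this norm;
> 2. **eliminate** these columns in order, with partial pivoting;
> 3. **update** the sketch to $\Psi_{t+1}=\Psi_t-(\Omega L_t)U_t=\Omega S_{t+1}$.

We first bound the growth in terms of the ratios $D_t/\kappa_t$. We then prove the two sides of (1.1), and finally repair the algorithm.

### 3.1. A Deterministic Growth Bound

The next lemma allows some blocks to be very poor, provided that their total defect is controlled. Taking a determinant over the large elimination steps is the idea behind Foster's bound for rook pivoting [8]. Townsend [15] studies inexact pivots under complete pivoting.

**Lemma 3.1 (Growth from pivot quality).** *Fix an invertible $\mathbf A$ and any column order. Suppose that $\ln(D_t/\kappa_t)\le a+h_t$ for all $t$, where $a\ge p\ln n$, $h_t\ge0$ and $\sum_th_t\le H$. Then*
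$$\ln\rho\le C\big(a\ln n+\sqrt{pH}\big).$$

*Proof.* Scale so that $\|\mathbf A\|_{\max}=1$. For $x\ge0$, put $J=\{t:D_t>e^x\}$ and $\nu(x)=|J|$, and let
$$\Phi(x)=\sum_t(\ln D_t-x)_+=\int_x^\infty\nu(y)\,dy .$$
By Lemma 2.1, the matrix
$$B=\sum_{t\in J}L_tU_t=\mathbf A-\sum_{t\notin J}L_tU_t$$
has $\|B\|_{\max}\le n2^pe^x$. Let $R=\bigcup_{t\in J}R_t$, in pivot order. Then $B(R,:)=\tilde L\tilde U$, where $\tilde U$ stacks the $U_t$ with $t\in J$, and $\tilde L$ is unit lower triangular of order at most $p\nu(x)$. Since $\det\tilde L=1$ and $\|\tilde L\|_2\le n$, the product of any subset of the singular values of $\tilde L^{-1}$ is at most $n^{p\nu(x)}$.

Let $I$ consist of the even members of $J$, or of the odd ones. For each $t\in I$, take the row and column of an entry attaining $\kappa_t$. For $t'\ge t+2$, the matrix $U_{t'}$ vanishes on $P_t\cup P_{t+1}$. These rows and columns therefore form a triangular submatrix of $\tilde U=\tilde L^{-1}B(R,:)$. Bounding its determinant by singular values gives
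$$\prod_{t\in I}\kappa_t\le n^{p\nu(x)}\big(n^22^pe^x\big)^{|I|}.$$
Multiplying the two parities gives $\sum_{t\in J}(\ln\kappa_t-x)\le4p\,\nu(x)\ln n$. Hence
$$\Phi(x)\le5a\,\nu(x)+H .$$
As $\Phi'=-\nu$ almost everywhere, $(\Phi(x)-H)e^{x/(5a)}$ is nonincreasing. Partial pivoting gives $D_t\le2^n$, so $\Phi(0)\le n^2$. Thus $\Phi(x_0)\le H+1$ at $x_0=10a\ln n$.

By Lemma 2.1, a block in $J$ multiplies the largest entry by at most $2^p$, and any other block adds at most $(2^p-1)e^x$ to it. So $\rho\le2^{p\nu(x)}n2^pe^x$, which implies $p\,\nu(x)\ge\ln\rho-\ln n-p-x$. Integrating over $x\ge x_0$ yields
$$(\ln\rho-\ln n-p-x_0)_+^2\le2p(H+1).\qquad\square$$

**Theorem 3.2 (Fresh sketches).** *Modify Algorithm 3.1 by setting $\Psi_t=\Omega_tS_t$, with independent $r\times n$ Gaussian matrices $\Omega_t$. Then for every invertible $\mathbf A$, we have $\ln\rho\le Cp\ln^2n$ with probability at least $1-1/n$.*

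*Proof.* Let $z$ be a longest column of $S_t$. It is independent of $\Omega_t$, and $\|z\|_2\ge D_t$. Except with probability $2n^{-3}$, we have $\|\Omega_tz\|_2\ge n^{-3}D_t$ and $\|\Omega_t\|_{\max}\le n$. The first selected column $v$ then satisfies
$$n^{-3}D_t\le\|\Omega_tv\|_2\le n^3\|v\|_\infty\le n^3\kappa_t .$$
Take a union bound over $t$, and apply Lemma 3.1 with $a=6p\ln n$ and $H=0$. $\square$

### 3.2. A Matrix That Learns the Sketch

**Theorem 3.3 (Lower bound).** *Let $2\le p\le n/4$ and $3\le r\le n/\ln^2n$. There is an invertible $\mathbf A\in\mathbb R^{n\times n}$, depending only on $n,p,r$, on which Algorithm 3.1 has*
$$\ln\rho\ge c\Big(p+\sqrt{\frac n{r+\ln n}}\Big)$$
*with probability at least $1-n^{-1/5}$.*

#### 3.2.1. Forcing a block

A *cluster* with *head* $h$ and *tails* $\tau_1,\dots,\tau_{p-1}$ consists of the $p$ columns
$$h,\qquad(1-j\epsilon)h+\epsilon^2\tau_j\quad(1\le j<p).$$
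Since (2.1) is linear, we can follow a cluster through the elimination by applying each pivot to its head and tails.

Suppose that $\|\Omega h\|_2$ is positive and strictly larger than the sketched norm of every other head and of every column outside the clusters. The columns of this cluster have sketched norms $(1-j\epsilon)\|\Omega h\|_2+O(\epsilon^2)$, for $0\le j<p$. For small $\epsilon$, the algorithm therefore selects exactly this cluster, in the listed order. The first pivot sends $h$ to zero. So the block acts as partial pivoting on $h,\tau_1,\dots,\tau_{p-1}$, and its action does not depend on $\epsilon$.

#### 3.2.2. The construction

Let $c_0\in(0,1)$ be a small absolute constant, and put
$$\bar r=\max(r,\ln n),\qquad G=\sqrt{n/\bar r}\ \ge\ln n,\qquad K=\lceil c_0G\rceil .$$
If $p\le c_0G$, let $M=\lfloor c_0G/p\rfloor$ and $N=\lceil12000\,\bar rG\rceil$. Otherwise let $M=N=1$. In both cases
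$$M(p-1)\ge(p+c_0G)/8.\tag{3.1}$$
Set
$$\gamma=(3/2)^{p-1},\quad m_i=i(p-1),\quad \lambda=1+\frac1{1500\,\bar r},\quad\eta_1=n^{-2},\quad\eta_{s+1}=\frac{\eta_s}{\lambda(1+\eta_s)} .$$

The elimination will begin with $M$ *stages* of $N$ *learning blocks*. These are numbered $t=(i-1)N+s$, with $1\le i\le M$ and $1\le s\le N$. They are followed by $M$ *growth blocks*, numbered $t=MN+i$.

Reserve the following distinct standard basis vectors, which we identify with their rows:

- $e_1,\dots,e_{m_M+2}$ and $d_1,\dots,d_{MN+M}$;
- $u_t^+,u_t^-,f_{t,1},\dots,f_{t,p-2}$ for each learning block $t$;
- a group of $K$ vectors, with sum $k_s$, for each $s=0,\dots,N$.

Growth will take place in the rows $e_m$. Define
$$w_m=e_{m+1}+\tfrac35e_{m+2},\qquad \ell_m=w_{m-1}-\tfrac32w_m=e_m-\tfrac9{10}(e_{m+1}+e_{m+2}),$$
$$a_i=\tfrac32\big(\gamma^{-1}w_{m_{i-1}}-w_{m_i}\big).$$
A pivot on $\ell_m$ uses row $e_m$ and sends $w_{m-1}$ to $\frac32w_m$. This is a banded form of Wilkinson's example for partial pivoting. We have $\|a_i\|_\infty\le\frac32$ and $\|a_i\|_1\le4$.

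For a learning block $t=(i-1)N+s$, put
$$b_t=u_t^++u_t^-+\tfrac12k_s,\qquad q_t=u_t^+-u_t^-,\qquad y_t=4\eta_1a_i+\sum_{s'=1}^{s}\eta_{s'}\,q_{(i-1)N+s'} .$$
For a growth block, put $b_t=d_t+\frac12k_0$.

The matrix $\mathbf A_\epsilon$ has one column $w$, initially equal to $w_0$, and the following clusters.

| Block | Head | Tails, in order |
|---|---|---|
| Learning block $t$ (two clusters, one for each sign) | $-2d_{t-1}\pm y_t$ | $f_{t,1},\dots,f_{t,p-2},\ \ 2d_t+b_{t+1}$ |
| Growth block $t=MN+i$ | $d_t-d_{t-1}$ | $\ell_{m_{i-1}+1},\dots,\ell_{m_i-1},\ \ y_{iN}$ |

There are two exceptions: the heads for $t=1$ are $b_1\pm y_1$, and the head for $t=MN+1$ is $-2d_{MN}$. When $p=2$, only the last tail in each list is present.

We have used $Mp+2+(p+1)MN+(N+1)K$ rows and $2pMN+pM+1$ columns. If $M=N=1$, these counts are $2p+2K+3$ and $3p+1$, both at most $n$. Otherwise both are $O(c_0\bar rG^2)=O(c_0n)$, and we fix $c_0$ so that they are at most $n$. Pad with zeros to order $n$. We will make the matrix invertible at the end of the proof.

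#### 3.2.3. Proof of Theorem 3.3

**Step 1: a likely event.** For each stage $i$, with $t=(i-1)N+s$, define
$$\xi_{i,1}=4a_i,\qquad\sigma_t=\operatorname{sign}\langle\Omega b_t,\Omega(\xi_{i,s}+q_t)\rangle,\qquad\xi_{i,s+1}=\lambda(\xi_{i,s}+q_t-\sigma_tb_t).\tag{3.2}$$
This recursion is defined without reference to the algorithm. Almost surely every $\sigma_t$ is $\pm1$. Put $\mu=4\sqrt{\bar r}$, and let $\mathcal E$ be the event that the signs are nonzero and

- (a) every column of $\Omega$ has norm at most $\mu$, so that $\|\Omega x\|_2\le\mu\|x\|_1$ for all $x$;
- (b) $\|\Omega k_s\|_2>12\mu$ for $0\le s\le N$;
- (c) $\|\Omega\xi_{i,N+1}\|_2\le200\beta\bar r$ for all $i$, where $\beta=\sqrt{2+K/4}$.

By (2.2), (a) fails with probability at most $n^{-3}$, and (b) fails with probability at most
$$(N+1)\Big(80\sqrt{\bar r/(rK)}\Big)^r .$$
If $r\ge\ln n$, this is at most $n^{-3}$, since $K\ge c_0\ln n$. If $3\le r<\ln n$, then $K=n^{1/2-o(1)}$ and $N\le n^{1/2+o(1)}$, so it is at most $n^{-1/4+o(1)}$.

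Within stage $i$, the vectors $a_i,b_t,q_t$ are mutually orthogonal. Their images under $\Omega$ are therefore independent. Apply Lemma A.1 with $z_s=\Omega\xi_{i,s}/\beta$, $g_s=\Omega b_t/\beta$, $g'_s=\Omega q_t/\sqrt2$ and $\alpha=\sqrt2/\beta$. Under (a), we have $\|z_1\|_2\le16\mu<100\bar r$. Summing over the stages, the probability that (a) holds and (c) fails is at most $3n^{-3}$. Hence $\mathbb P(\mathcal E)\ge1-\frac12n^{-1/5}$.

Fix $\Omega\in\mathcal E$ and take $\epsilon$ small. Call a row *idle* if it belongs to some $k_s$ or is one of the $u_t^{-\sigma_t}$. No idle row will be a pivot row in the blocks below. The vectors
$$q_t-\sigma_tb_t=-\sigma_t\big(2u_t^{-\sigma_t}+\tfrac12k_s\big)$$
are supported on idle rows, and their supports are disjoint within a stage. So
$$\xi_{i,s}=4\lambda^{s-1}(a_i+v_{i,s}),\qquad v_{i,s}\text{ supported on idle rows},\qquad\|v_{i,s}\|_\infty\le\tfrac12 .\tag{3.3}$$
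Since $\eta_s\lambda^{s-1}\le\eta_1$, it follows that $\|\eta_s\xi_{i,s}\|_\infty\le6n^{-2}$.

We will use (a) and (b) in the following form:
$$\|x\|_1\le3\quad\Longrightarrow\quad\|\Omega x\|_2\le3\mu<\big\|\Omega\big(\tfrac12k_s+x\big)\big\|_2 .\tag{3.4}$$

**Step 2: the learning blocks perform (3.2).** We claim that, at the start of learning block $t=(i-1)N+s$:

1. The current value of $y_t$ is $\hat y=\eta_s(\xi_{i,s}+q_t)$, and the two heads of block $t$ are $b_t\pm\hat y$.
2. The tails of block $t$, and the heads and tails of later blocks, have changed only in their $y$ parts. These parts have entries of modulus at most $6n^{-2}$.
3. Each head left over from an earlier block has the form $\pm2\eta_{s'}\xi_{i',s'}$.
4. The column $w$ still equals $w_0$.

This holds for $t=1$. Assume it for $t$. By (3.4), the two heads of block $t$ have longer sketches than $w$ and all other heads. By the definition of $\sigma=\sigma_t$, the longer of the two sketches belongs to $b_t+\sigma\hat y$. Its cluster is selected.

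This head has entry $1+\eta_s$ in row $u_t^\sigma$, and all its other entries have modulus below $1$. So the row pivot records the sign $\sigma$. The pivot sends $\hat y$ to
$$\hat y-\frac{\sigma\eta_s}{1+\eta_s}(b_t+\sigma\hat y)=\frac{\hat y-\sigma\eta_sb_t}{1+\eta_s}=\eta_{s+1}\xi_{i,s+1}.$$
The other head equals $(b_t+\sigma\hat y)-2\sigma\hat y$, so it becomes $-2\sigma\eta_{s+1}\xi_{i,s+1}$. Each later $y_{t'}$ in stage $i$ is $\hat y$ plus multiples of later $q$'s, which this pivot fixes. The $y$ parts of the other stages, the earlier leftover heads, the tails of block $t$ and $w$ all vanish in row $u_t^\sigma$, and are fixed.

The pivots on $f_{t,1},\dots,f_{t,p-2}$ affect only the tails of the two clusters of block $t$. The last pivot, on $2d_t+b_{t+1}$, uses row $d_t$. Outside those two clusters, its only effect is to replace $-2d_t$ by $b_{t+1}$ in the heads of block $t+1$. This proves the claim.

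At the end of the learning blocks, the next head is $b_{MN+1}$. By (3.3), each tail $y_{iN}$ has become a positive multiple of $a_i+v_i$, where $v_i=v_{i,N+1}$. By (c),
$$\|\Omega(a_i+v_i)\|_2\le50\beta\bar r\lambda^{-N}.\tag{3.5}$$

**Step 3: the growth blocks.** We claim that at the start of block $t=MN+i$, its head is $b_t$, its tails are as they were at the end of Step 2, all other heads have $\ell_1$ norm at most $3$, and $w$ equals
$$w^{(i)}=w_0-\tfrac23\sum_{j<i}\gamma^j(a_j+v_j)=\gamma^{i-1}w_{m_{i-1}}-\tfrac23\sum_{j<i}\gamma^jv_j .\tag{3.6}$$
The two expressions agree by telescoping. The claim holds for $i=1$. Assume it for $i$.

If $M=1$, the sums in (3.6) are empty and $\|\Omega w^{(i)}\|_2\le\frac85\mu$. Otherwise $\lambda^N\ge e^{4G}$, while each of $100,\beta,\bar r,\gamma^M$ is at most $e^G$. The first expression in (3.6), together with (3.5), then gives
$$\|\Omega w^{(i)}\|_2\le\tfrac85\mu+100\beta\bar r\gamma^M\lambda^{-N}\le3\mu .$$
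In both cases, (3.4) shows that the cluster of block $t$ is selected.

The pivot on $b_t$ uses row $d_t$. It turns the next head, if there is one, into $b_{t+1}$. The next $p-2$ pivots use rows $e_{m_{i-1}+1},\dots,e_{m_i-1}$ and turn $a_i+v_i$ into $\ell_{m_i}+v_i$. Since $\|v_i\|_\infty\le\frac12$, the last pivot uses row $e_{m_i}$.

The block thus sends $a_i+v_i$ to zero and fixes every vector that vanishes on these rows. The vector $w^{(i+1)}$ vanishes on them, by the second expression in (3.6). It differs from $w^{(i)}$ by a multiple of $a_i+v_i$. So $w$ becomes $w^{(i+1)}$.

A leftover head from stage $i$ has the form $\theta(a_i+v_{i,s})$ with $|\theta|\le8n^{-2}$. It becomes $\theta(v_{i,s}-v_i)$, which has $\ell_1$ norm below $1$ and is supported on idle rows. All other leftover heads, and the tails of later blocks, are fixed. This proves the claim.

After the last growth block, $w$ has the entry $\gamma^M$ in row $e_{m_M+1}$.

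**Step 4: one invertible matrix.** For each $\Omega\in\mathcal E$ and all sufficiently small $\epsilon$, every row and column choice in the first $MN+M$ blocks is made by strict inequalities. For such an $\epsilon$, the same choices are made on $\mathbf A_\epsilon+\delta I$ for all sufficiently small $\delta>0$, and the working matrices depend continuously on $\delta$. This matrix is invertible for all but finitely many $\delta$.

By continuity of probability, we can first fix $\epsilon$ and then $\delta$, independently of $\Omega$, while losing an arbitrarily small part of $\mathcal E$. Since $\|\mathbf A_\epsilon\|_{\max}\to2$ as $\epsilon\to0$, the matrix $\mathbf A=\mathbf A_\epsilon+\delta I$ has $\rho\ge\gamma^M/3$ with probability at least $1-n^{-1/5}$. The theorem follows from (3.1) and $G\ge\ln n$. $\square$

**Remark 3.1.** The proof of the norm preservation lemma in [13] conditions on the column order, and then applies the Johnson–Lindenstrauss bound as if $\Omega$ were still Gaussian. Similar conditioning appears in [7]. That step makes no use of $p=1$, and our example shows that it is not valid. Indeed, for $p=2$ and $r$ of order $\ln n$, the first column selected in the last growth block is shorter than $w$ by a factor $\exp(n^{1/2-o(1)})$. We neither use nor contradict the growth bound stated in [13] for $p=1$.

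### 3.3. A Nearly Matching Upper Bound

**Theorem 3.4 (Upper bound).** *Let $2\le p\le n$ and $1\le r\le n$. For every invertible $\mathbf A$, with probability at least $1-1/n$, Algorithm 3.1 has*
$$\ln\rho\le C\Big(p\ln p\,\ln^2n+\sqrt{\frac{n\ln n}r}\Big).$$

**Remark 3.2.** Fix $p\ge2$. For $\ln n\le r\le n/\ln^3n$, the bounds on $\ln\rho$ in Theorems 3.3 and 3.4 differ by a factor $O(\sqrt{\ln n})$. Among sampling dimensions $3\le r\le n$, a guarantee of the form $n^{O(\ln n)}$ requires $r$ of order at least $n/\ln^4n$, and $r\ge n/\ln^3n$ suffices.

We handle the dependence of the pivots on $\Omega$ by a union bound over column orders, as in description-length arguments for adaptive data analysis [6]. Counting all $n!$ orders would lose a factor $\sqrt p$. Instead, we reveal the leading digits of $\Omega$ and show that only $n^{3T}$ orders remain likely.

Put $\Delta_j=n^{-5-30pj}$. The cells of the grid $\Delta_j\mathbb Z^{r\times n}$ are the *level-$j$ cubes*, and these grids are nested. Except with probability $2n^2e^{-n^2/2}$, the matrix $\Omega$ lies in a level-$0$ cube inside $[-n,n]^{r\times n}$. On such a cube, the logarithm of the Gaussian density varies by at most $n^{-2}$. At the cost of doubling the failure probability, we may therefore assume in this subsection that **$\Omega$ is uniform on one such cube**. Given its level-$j$ cube $Q_j$, the matrix $\Omega$ is then uniform on $Q_j$, with independent entries.

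**Lemma 3.5 (Few likely orders).** *Let $j_*=\lceil\log_2p\rceil$. For each level-$j_*$ cube there is a list of at most $n^{3T}$ column orders, such that the actual order belongs to the list of $Q_{j_*}$ with probability at least $1-j_*n^{-2}$.*

*Proof.* For a fixed column order, consider the polynomials
$$F_{t,i,i'}(\Omega)=\|\Omega S_t(:,i)\|_2^2-\|\Omega S_t(:,i')\|_2^2 .$$
Call block $t$ *$j$-tied* if, for some distinct $i,i'\in P_t$, this polynomial has a real zero within distance $\Delta_j$ of $\Omega$ in the norm $\|\cdot\|_{\max}$.

*Untied blocks have short descriptions.* Fix a level-$j$ cube $Q$, and consider a run with $\Omega\in Q$. Suppose that block $t$ is not $j$-tied, and let $i^*$ be its last column. Each $F_{t,i,i'}$ with distinct $i,i'\in P_t$ has a constant nonzero sign on $Q$. An unused column $i\notin P_t$ has $F_{t,i,i^*}(\Omega)\le0$. Hence
$$P_t=\{i^*\}\cup\{i\text{ unused}:F_{t,i,i^*}>0\text{ on all of }Q\},$$
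and the signs on $Q$ give the order within $P_t$. So $P_t$ is determined by $Q$, the earlier blocks and $i^*$.

A run can thus be described by its set of tied blocks, the full lists of those blocks, and the last column of every other block. The runs with $\Omega\in Q$ and at most $b$ tied blocks therefore produce at most
$$(2n)^Tn^{pb}\tag{3.7}$$
column orders.

*Finer ties are unlikely.* Fix a column order and a block $t$, and let $\Omega$ be uniform on a level-$j$ cube. We do not condition on the algorithm producing this order. Fix all columns of $\Omega$ outside $R_t$.

Suppose that $F=F_{t,i,i'}$ vanishes at $\Omega'$, where $i,i'\in P_t$ are distinct and $\|\Omega'-\Omega\|_{\max}\le\Delta_{j+1}$. Form $\Omega''$ by adding $(\Omega'-\Omega)V_t$ to $\Omega(:,R_t)$. By Lemma 2.1,
$$\Omega''S_t(:,P_t)=\Omega'S_t(:,P_t),\qquad\|\Omega''-\Omega\|_{\max}\le n2^p\Delta_{j+1}.$$
So $F$, as a polynomial in the at most $n^2$ entries of $X=\Omega(:,R_t)$, has a zero within this distance.

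The quadratic part of this polynomial is $\|XS_t(R_t,i)\|_2^2-\|XS_t(R_t,i')\|_2^2$. It is nonzero because $S_t(R_t,P_t)$ is invertible. By Lemma A.2, rescaled to a cube of side $\Delta_j$, block $t$ is $(j+1)$-tied with conditional probability at most
$$p^2\cdot23n^4\big(n2^pn^{-30p}\big)^{1/2}\le n^{-10p}.$$
Whether block $t$ is tied depends only on the columns of $\Omega$ indexed by $R_t,\dots,R_T$. Expose these groups in the order $R_T,\dots,R_1$, and take a union bound over sets of blocks. The probability that more than $b'$ blocks are $(j+1)$-tied is then at most $2^Tn^{-10pb'}$.

*Iteration.* Let $B_j$ count the $j$-tied blocks of the actual run, and put $b_j=2^{-j}T$. Clearly $B_0\le b_0$. For $j<j_*$, we have $pb_j\ge T$. Condition on $Q_j$ and take a union bound over the orders counted in (3.7):
$$\mathbb P(B_j\le b_j,\ B_{j+1}>b_{j+1})\le(2n)^Tn^{pb_j}\cdot2^Tn^{-5pb_j}\le n^{-2}.$$
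Thus $B_{j_*}\le T/p$ except with probability $j_*n^{-2}$. With $b=T/p$, the count (3.7) is at most $n^{3T}$. $\square$

*Proof of Theorem 3.4.* Condition on $Q_{j_*}$, write $\Delta=\Delta_{j_*}$, and fix an order in its list. For each $t$, choose an entry of modulus $D_t$ in $S_t(R_t,:)$, say in row $i_t$. Let $x_t$ be the column of $S_t$ containing that entry, divided by the entry. Define
$$h_t=\Big(\ln\frac{\Delta}{2\|\Omega x_t\|_\infty}\Big)_+ .$$
Given all columns of $\Omega$ except column $i_t$, the vector $\Omega x_t$ is uniform on a cube of side $\Delta$ in $\mathbb R^r$. So, conditionally, $\mathbb P(h_t>y)\le e^{-ry}$ for $y\ge0$, and $\mathbb E\,e^{rh_t/2}\le2$.

The variable $h_t$ depends only on the columns indexed by $R_t,\dots,R_T$. Exposing these groups in reverse order gives $\mathbb E\exp\big(\frac r2\sum_th_t\big)\le2^T$. Put $H=12T(\ln n)/r$. By Markov's inequality, the probability that $\sum_th_t>H$ for some order in the list is at most
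$$n^{3T}\,2^T\,n^{-6T}\le n^{-2}.$$

Suppose that this does not happen and that the actual order is in the list. The first column $v$ of block $t$ has the longest sketch, and $\|\Omega\|_{\max}\le n$. Hence
$$D_t\|\Omega x_t\|_\infty\le\|\Omega v\|_2\le n^3\|v\|_\infty\le n^3\kappa_t .$$
Lemma 3.1 applies with $a=\ln(2n^3/\Delta)=O(p\ln p\,\ln n)$. Since $pT\le2n$, it gives the stated bound. For Gaussian $\Omega$, the total failure probability is at most $2(j_*+1)n^{-2}+2n^2e^{-n^2/2}\le1/n$. $\square$

**Remark 3.3.** The operation count in [13] suggests a second reading of $p>1$: swap one column of largest sketched norm to the front of each block, and leave the next $p-1$ positions as they are. Both theorems hold for this rule too. For Theorem 3.3, fill the positions of block $t$ with one of its heads followed by $\epsilon$ times its tails, and put the remaining heads and $w$ at the end. The same pivots occur. For Theorem 3.4, there are at most $n^T$ column orders, so Lemma 3.5 is not needed.

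### 3.4. Selecting Blocks by Pivoted QR

Theorem 3.2 removes the square root term, but it multiplies each Schur complement by a new random matrix. That cost can be avoided with one of the selection rules suggested in [1].

**Theorem 3.6 (Pivoted QR on a reused sketch).** *Let $2\le p\le r\le n$. Modify Algorithm 3.1 by selecting $P_t$ through QR with column pivoting on $\Psi_t$. Then, with probability one, $\ln\rho\le Cp\ln^2n$ for all invertible $\mathbf A$ simultaneously.*

*Proof.* Almost surely, every $r$ columns of $\Omega$ are linearly independent. Then $\Psi_t$ has rank at least $|P_t|$ for every invertible input, so the selection is well defined.

For $t\ge T-1$, the set $P_t\cup P_{t+1}$ contains all unused columns, and so $D_t\le p\kappa_t$. Now let $t\le T-2$. Take $W_t,Z_t$ and $W_{t+1},Z_{t+1}$ from Lemma 2.2, and put
$$\Theta=\Psi_t(:,P_t),\qquad Y=S_t(R_t,P_t)^{-1}S_t(R_t,:).$$
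Since $S_{t+1}=S_t-S_t(:,P_t)Y$, we have
$$\Psi_{t+1}=\Theta(W_t-Y)+Z_t .$$
The first term has rank at most $p$. Hence
$$\|Z_{t+1}\|_2\le\Gamma\sigma_{p+1}(\Psi_{t+1})\le\Gamma\|Z_t\|_2\le\Gamma^2\sigma_p(\Theta).$$
Also, the pseudoinverse $\Theta^\dagger$ satisfies $\Theta^\dagger\Psi_{t+1}=W_t-Y$. Applying it to $\Psi_{t+1}=\Psi_{t+1}(:,P_{t+1})W_{t+1}+Z_{t+1}$ gives
$$Y-Y(:,P_{t+1})W_{t+1}=W_t-W_t(:,P_{t+1})W_{t+1}-\Theta^\dagger Z_{t+1}.$$
The right side has norm at most $3\Gamma^2$. Multiply by $S_t(R_t,P_t)$ and use $S_t(R_t,:)=\hat L_tU_t$ to obtain
$$D_t\le\Gamma\|S_t(R_t,P_{t+1})\|_2+3\Gamma^2\|S_t(R_t,P_t)\|_2\le4\Gamma^2p^2\kappa_t .$$
Lemma 3.1 now applies with $a=O(p\ln n)$ and $H=0$. $\square$

**Future Work.** The logarithmic gaps in (1.1) remain open, and our lower bound does not cover $r=1,2$. Its constants are small and its matrices are very ill-conditioned. It rules out a general guarantee, but it does not show failure at practical sizes or in floating point arithmetic. It would be useful to know how large the growth can be when the condition number is polynomial in $n$.

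## Appendix

The first lemma concerns a rescaled sign iteration with geometrically decreasing steps. It is a variant of the drift analysis in [12], with an added Gaussian perturbation.

**Lemma A.1 (Sign iteration).** *Let $\bar r\ge r$, $0<\alpha\le1$ and $\lambda=1+1/(1500\bar r)$. Let $g_s,g_s'$, for $1\le s\le N$, be independent standard Gaussian vectors in $\mathbb R^r$, independent of $z_1$. Define*
$$\tilde z_s=z_s+\alpha g_s',\qquad z_{s+1}=\lambda\big(\tilde z_s-\operatorname{sign}\langle g_s,\tilde z_s\rangle\,g_s\big).$$
*Then*
$$\mathbb P\big(\|z_1\|_2<100\bar r,\ \|z_{N+1}\|_2>200\bar r\big)\le2Ne^{-4\bar r}+N^2e^{-20\bar r}.$$

*Proof.* Let $Y_s$ be the component of $g_s'$ along $z_s$, and let $X_s$ be the component of $g_s$ along $\tilde z_s$. Use a fixed direction if the vector is zero. Each of these variables is standard normal given everything drawn before it, so they are all independent. Put $W_s=\alpha Y_s-|X_s|+\frac13$.

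Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have
$$\mathbb E\,e^{W_s/4}\le\exp\Big(\tfrac1{32}+\tfrac1{32}-\tfrac14\sqrt{2/\pi}+\tfrac1{12}\Big)\le1 .$$
By Markov's inequality and (2.2), the following hold outside an event of the stated probability: all $g_s,g_s'$ have norm at most $4\sqrt{\bar r}$, and the sum of the $W_s$ over every interval of indices is less than $80\bar r$. Assume both.

Suppose that $100\bar r\le\|z_s\|_2\le200\bar r$, so that $\|\tilde z_s\|_2\ge96\bar r$. Expanding squares and using $\sqrt{x^2+y}\le x+y/(2x)$ gives
$$\|\tilde z_s\|_2\le\|z_s\|_2+\alpha Y_s+\tfrac1{12},\qquad\lambda^{-1}\|z_{s+1}\|_2\le\|\tilde z_s\|_2-|X_s|+\tfrac1{12}.$$
Also $\lambda^{-1}\|z_{s+1}\|_2\le208\bar r$, so multiplication by $\lambda$ adds less than $\frac16$ to the norm. Hence $\|z_{s+1}\|_2\le\|z_s\|_2+W_s$ in this range.

Now suppose that the norm starts below $100\bar r$ and first exceeds $200\bar r$ at time $s$. Let $s_0<s$ be the last earlier time at which it is below $100\bar r$. Then $\|z_{s_0+1}\|_2\le109\bar r$. Summing the increments gives $\|z_s\|_2\le189\bar r$, a contradiction. $\square$

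**Lemma A.2 (Neighborhood of a quadric).** *Let $f$ be a nonzero real polynomial of degree at most $2$ on $\mathbb R^d$, and let $0<\theta\le1$. The set $E$ of points of $[0,1]^d$ within $\ell_\infty$ distance $\theta$ of a real zero of $f$ has measure at most $23d^2\sqrt\theta$.*

*Proof.* Assume $|E|>0$, and scale so that $\sup_{[0,1]^d}|f|=1$. Interpolation at $0$, $e_i/2$, $e_i$ and $e_i+e_j$ shows that all coefficients of $f$ have modulus at most $8$. Between a point of $E$ and a nearby zero, a linear monomial changes by at most $\theta$ and a quadratic one by at most $3\theta$. So $\sup_E|f|\le32d^2\theta$. Theorem 2.3 gives $1\le(4d/|E|)^2\cdot32d^2\theta$, which proves the claim. $\square$
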